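# Rank Refinement Converges: A Short Proof by Overtaking

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rank refinement repeatedly sorts a set of items, scoring each item by a monotonic function of the set of items ranked ahead of it. Yadav and Rajkumar proved that this process always reaches a stable ranking. We give a proof of their theorem, at full strength, that takes a few lines and uses no lemma. It rests on one observation: in a cycle, the weakest item to be overtaken could never overtake anything again. The argument also tolerates scores that depend on the order of the lower ranked items, and so yields the convergence of the influence maximization algorithms IMRank and DAIM.

## 1 INTRODUCTION

We study ranking procedures in which the worth of a node depends on the nodes placed ahead of it. Seed selection in influence maximization is the standard example, since a node adds less once other seeds have reached its audience. A natural procedure is to score the nodes under the current ranking, sort them by score, and repeat. Each sort raises some scores and lowers others, so the procedure might conceivably run forever.

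The main theorem of Yadav and Rajkumar [4, Theorem 4.4] says that it stops, provided that no node gains from having additional nodes ahead of it. The score functions of different nodes need not be related in any way. Their proof follows the successive occupants of a carefully chosen rank around a hypothetical cycle. The hypothesis, however, concerns one node at a time, which raises the question: *can convergence be proved by following a single node?*

We show that it can. The node to follow is the one that is overtaken at the lowest score. It is too weak to overtake another node, and it cannot become stronger without doing so.

### 1.1 Summary of Contributions

1. We give a short, self-contained proof of the rank refinement theorem, including the case of tied scores (Theorem 4.3).
2. We extend the proof to a class of scores that depend on the whole ranking (Corollary 4.5). This replaces an extension in [4] that is false as stated (Example 4.7).
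3. We deduce the convergence of IMRank and DAIM (Theorem 5.1).

## 2 RELATED WORK

Iterated sorting for influence maximization comes from Cheng et al. [2], who introduced IMRank. Their Theorem 2 establishes convergence when the scores are the exact marginal gains of the submodular influence function. They show that the influence of the top $k$ nodes never decreases, using the fact that the scores of these nodes have the same sum in any order. No such identity is available for general monotonic set functions. For the approximate scores that IMRank uses in practice, [2] reports convergence experimentally.

The closest work is [4]. It is the source of the framework, the theorem, the DAIM algorithm, and the only earlier proof of the general theorem that we know. That proof passes to a cycle and locates the last rank whose occupant changes. It compares the score of a node at that rank with the node's scores elsewhere in the cycle. It then rotates the cycle, takes the time at which the initial occupant returns, and closes a chain of inequalities through the intervening occupants. One link of the chain must be strict, which needs a further argument when scores tie.

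We keep from [4] the passage to a cycle and the idea of looking at its weak end. One minimal choice replaces the remaining steps. Our proof has no distinguished rank, frozen part of the ranking, return time or chain of occupants, and it has no separate case for ties.

**Threshold arguments:** Showing that an object which falls below a threshold stays below it is a familiar technique. It underlies the deletion algorithm for generalized cores of Batagelj and Zaveršnik [1], which also works with one monotone set function per node. It appears as well in the convergence analysis of iterative voting by Meir et al. [3]. These works concern other processes, and we use none of their results. Our contribution is the choice of a threshold that makes the technique apply to rank refinement.

## 3 PRELIMINARIES

We follow the notation of [4]. The nodes are $[n]=\{1,\dots,n\}$, and $\mathbb S_n$ is the set of rankings. Node $i$ has rank $\sigma(i)$ in $\sigma$, and rank $1$ is the top. The *before set*

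$$B^\sigma(i)=\{j:\sigma(j)<\sigma(i)\}$$

consists of the nodes *ahead of* $i$. A function $f:2^{[n]}\to\mathbb R$ is *monotonic* if $E\subseteq E'$ implies $f(E)\ge f(E')$. In [4] the values are also nonnegative, which we do not need.

For a score vector $\mathbf s$, the ranking $\mathit{argstabsort}(\mathbf s)$ lists the nodes by decreasing score, with the smaller index first in a tie.

### 3.1 The Rank Refinement Algorithm

Suppose that each ranking $\sigma$ has a score vector $\mathbf s^\sigma$. Starting from $\sigma_0$, *round* $t$ of rank refinement computes

$$\sigma_{t+1}=\mathit{argstabsort}(\mathbf s^{\sigma_t}). \tag{1}$$

The iteration *converges* if $\sigma_{t+1}=\sigma_t$ for some $t$. The RR-Generic algorithm of [4] is the case $\mathbf s^\sigma(i)=f_i(B^\sigma(i))$ with $f_1,\dots,f_n$ monotonic.

## 4 CONVERGENCE OF RANK REFINEMENT

This section proves the main theorem. We need two definitions, the first of which only restates the tie-breaking rule.

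**Definition 4.1.** The *key* of node $i$ in round $t$ is the pair $(\mathbf s^{\sigma_t}(i),-i)$. Keys are compared lexicographically, so round $t$ sorts the nodes by strictly decreasing key.

**Definition 4.2.** Node $a$ *overtakes* node $b$ in round $t$ if $a$ is behind $b$ in $\sigma_t$ and ahead of $b$ in $\sigma_{t+1}$.

**Theorem 4.3** ([4, Theorem 4.4])**.** *Let $f_1,\dots,f_n$ be monotonic and let $\mathbf s^\sigma(i)=f_i(B^\sigma(i))$. Then (1) converges from every $\sigma_0\in\mathbb S_n$.*

*Proof.* There are finitely many rankings and each determines the next, so after dropping some initial terms the sequence is periodic. Suppose it is not constant. Among all its overtakings, choose one in which the overtaken node has the least key. Say $a$ overtakes $b$, whose key in that round is $\theta$.

In any round, a node with key at most $\theta$ overtakes nobody, since a node it overtook would have key below $\theta$. Its before set therefore loses no element, so by monotonicity its key is at most $\theta$ in the next round too.

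Hence $b$ overtakes nobody from the chosen round on, and stays behind $a$ forever. But $b$ was once ahead of $a$, contradicting periodicity. □

This completes the proof of the main theorem. The rest of the paper gives consequences of the argument. The first is that the score of a node may also depend on the order of the nodes behind it.

**Definition 4.4.** Scores $(\mathbf s^\sigma)_{\sigma\in\mathbb S_n}$ are *tail monotonic* if $\mathbf s^\rho(i)\le \mathbf s^\sigma(i)$ whenever the rankings $\sigma,\rho$ and the node $i$ satisfy

$$B^\sigma(j)\subseteq B^\rho(j)\quad\text{for every } j \text{ with } \rho(j)\ge\rho(i). \tag{2}$$

Taking $j=i$ shows that the scores in Theorem 4.3 are tail monotonic.

**Corollary 4.5.** *For tail monotonic scores, (1) converges from every $\sigma_0\in\mathbb S_n$.*

*Proof.* The proof of Theorem 4.3 used monotonicity only to show that a key at most $\theta$ remains at most $\theta$. Let $i$ have such a key in round $t$. Every node that this round sorts behind $i$ also has key at most $\theta$ in round $t$. Neither $i$ nor any of these nodes overtakes anybody in that round, so (2) holds with $\sigma=\sigma_t$ and $\rho=\sigma_{t+1}$. Thus the key of $i$ does not rise. □

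### 4.1 Examples

The first example recovers the setting of [2]. The second shows that dependence on the whole ranking has to be restricted.

**Example 4.6.** If $I$ is a nondecreasing submodular function on $2^{[n]}$, then each $f_i(E)=I(E\cup\{i\})-I(E)$ is monotonic. By Theorem 4.3, repeated sorting by exact marginal influence converges.

**Example 4.7.** Corollary 4.5 of [4] asserts convergence for scores $f_i(B^\sigma(i),\sigma)$, assuming only that $f_i(\cdot,\sigma)$ is monotonic for each fixed $\sigma$. The function $f_i(E,\sigma)=\sigma(i)$ is constant in $E$, so it satisfies this assumption. Yet every round reverses the ranking, and for $n\ge2$ the iteration never converges.

## 5 CONVERGENCE OF IMRANK AND DAIM

In [4], the convergence of IMRank and DAIM is derived from the statement refuted in Example 4.7. We show that both conclusions hold, by checking tail monotonicity.

Let $P_{jl}\in[0,1]$ be the probability that $j$ influences $l$. Both algorithms use the *last-to-first allocation* of [2]. Every node starts with one unit, and the nodes take turns from the bottom of $\sigma$ to the top. In the turn of $l$, each node $j$ ahead of $l$, in order from the top, takes a fraction $P_{jl}$ of what $l$ still holds.

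Let $m^\sigma(j)$ be the amount that $j$ holds when its own turn begins, and let $r^\sigma(j)$ be the fraction of this amount that it keeps. Then

$$m^\sigma(j)=1+\sum_{l:\,\sigma(l)>\sigma(j)} m^\sigma(l)\,P_{jl}\prod_{u\in B^\sigma(j)}(1-P_{ul}),
\qquad
r^\sigma(j)=\prod_{u\in B^\sigma(j)}(1-P_{uj}). \tag{3}$$

Node $j$ ends with $r^\sigma(j)$ from its own unit and $c^\sigma(j)=r^\sigma(j)\,(m^\sigma(j)-1)$ from the units of other nodes. These are its *influence resistance* and *influence capacity* in the terminology of [4].

IMRank sorts by $r+c$. DAIM sorts by $\lambda d_{\max}\,r+(1-\lambda)\,c$, where $\lambda\in[0,1]$ and $d_{\max}$ is the largest out-degree. (The pseudocode for DAIM in [4] has $r+c$ in place of $c$.) With ties broken as in (1), the next theorem covers all of these scores.

**Theorem 5.1.** *For all $\alpha,\beta\ge0$, the scores $\mathbf s^\sigma=\alpha r^\sigma+\beta c^\sigma$ are tail monotonic. Hence IMRank, and DAIM for every $\lambda\in[0,1]$, converge from every initial ranking.*

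*Proof.* Let $\sigma,\rho,i$ satisfy (2). We show that $m^\rho(j)\le m^\sigma(j)$ whenever $\rho(j)\ge\rho(i)$, by induction from the bottom of $\rho$.

For such a $j$ we have $B^\sigma(j)\subseteq B^\rho(j)$. Every $l$ behind $j$ in $\rho$ is therefore behind $j$ in $\sigma$, so each term of the sum in (3) for $\rho$ has a counterpart for $\sigma$. The counterpart is at least as large: $m^\sigma(l)\ge m^\rho(l)$ by induction, and its product has a subset of the factors, all of which lie in $[0,1]$. Any remaining terms for $\sigma$ are nonnegative. This completes the induction.

Thus $1\le m^\rho(i)\le m^\sigma(i)$. The inclusion $B^\sigma(i)\subseteq B^\rho(i)$ also gives $0\le r^\rho(i)\le r^\sigma(i)$. It follows that $c^\rho(i)\le c^\sigma(i)$, and so $\mathbf s^\rho(i)\le\mathbf s^\sigma(i)$. Convergence follows from Corollary 4.5. □

## 6 CONCLUSION

Rank refinement converges because a node can overtake only a weaker node, and can become stronger only by overtaking. In a cycle, these two facts would prevent the weakest overtaken node from ever regaining its place. This proves the theorem of Yadav and Rajkumar, and a small extension covers IMRank and DAIM. Like the original proof, ours gives only the trivial bound of $n!$ rounds. It leaves open the question, raised in [4], of the rate of convergence.
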